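\documentclass[12pt,a4paper,oneside]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\hmu}{\widehat{\boldsymbol\mu}_{GS}}
\newcommand{\hS}{\widehat{\boldsymbol\Sigma}_{GS}}
\newcommand{\hO}{\widehat{\boldsymbol\Omega}}

\title{\bf A short proof of consistency for the generalized S-estimator of multivariate location and scatter on filtered data}
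\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate location and scatter can be protected against cellwise and casewise outliers by deleting suspicious cells and applying a generalized S-estimator to what remains. Agostinelli, Leung, Yohai and Zamar showed that this procedure is strongly consistent at elliptical models. We give a short, self-contained proof of their theorem under the same assumptions. Squared Mahalanobis distances are treated as polynomials, and one elementary lemma on their coefficients gives the convergence of location, shape and size. No eigenvalue bounds or uniform laws of large numbers are needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Outliers} in a data table may be whole rows, as in the Tukey--Huber contamination model (THCM), or single cells, as in the independent contamination model (ICM) of \citet{alqallaf}. To resist both kinds, \citet{alyz} combined a univariate filter with the generalized S-estimator (GSE) of \citet{dyz}. Their main theorem states that on clean elliptical data the resulting estimator converges almost surely to the true location and to a multiple of the true scatter matrix. Our purpose is to simplify its proof.

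\subsection*{Earlier proofs}

The difficulty is that the parameter space is not compact. The location may drift to infinity, and a scatter matrix of determinant one may flatten in some directions while it stretches in others.

\citet{alyz} handle this by appealing to Lemma 6 in the supplement to \citet{dyz}. They take from it a strict lower bound on the empirical loss that holds uniformly outside a neighborhood of the target. They then transfer this bound to filtered data, and obtain the size of the scatter estimate from a law of large numbers with estimated parameters due to \citet{yohai85}.

For complete data, consistency of S-estimators goes back to \citet{davies} and \citet{lopuhaa}. The argument of the latter, extended by \citet[Lemma 1 and Theorem 2]{lgr}, first builds a compact set containing the estimates. It bounds the smallest eigenvalue through the mass of thin strips, then the largest eigenvalue, and then the location, and it relies on uniform convergence over convex sets. These results assume a loss that is eventually constant, and they do not allow missing cells. \citet{lzz} are able to use the complete-data theory in regression because they modify the procedure, turning the filter off when it affects few rows.

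\subsection*{Distances as polynomials}

We take as parameter the polynomial $Q(\bx)=(\bx-\bmu)'\bS^{-1}(\bx-\bmu)/s$, where $|\bS|=1$ and $s$ is the scale. Two observations then replace the bounds above. First, the coefficients of $Q$ cannot diverge. If they did, division by their norm would lead to a nonzero limiting polynomial, which is positive almost everywhere, and the mean loss would tend to its maximum. Second, the quadratic part of $Q$ has determinant $s^{-p}$, so it cannot become singular when $s$ is being minimized. From probability we need only the ordinary strong law and Slutsky's theorem.

The ingredients have precedents. Normalizing a divergent sequence is a familiar device in robust regression, and it is applied to inverse scatter matrices in the breakdown analysis of \citet{tyler}. \citet{kt} merge location and scatter into a single quadratic form. Deducing consistency from weak convergence of the empirical distribution follows \citet{hampel}; see also \citet{lopuhaa} and \citet{fasano}. From \citet{alyz} we keep the separation of shape from size, and the observations that incomplete rows are negligible and that complete rows involve the initial estimator only through its determinant. Our contribution is to reduce all the convergence statements to three applications of Lemma \ref{lem}, whose proof takes a few lines.

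Section \ref{sec:est} recalls the estimator, Section \ref{sec:cons} states the theorem, and Section \ref{sec:concl} comments on the scope of the argument. The proofs are collected in the Appendix, Section \ref{sec:app}.

\section{Two-step estimation under THCM and ICM}\label{sec:est}

Let $\bX_1,\bX_2,\dots$ be independent copies of a random vector $\bX$ with distribution $H_0$ on $\mathbb R^p$. The first $n$ of them form the rows of the data table. The procedure of \citet{alyz} is as follows.

\subsection{Step I: Filtering cells}

This step uses the adaptive cutoff of \citet{gy}. Standardize column $j$ as $Z_{ij}=(X_{ij}-T_{n,j})/S_{n,j}$, where $T_{n,j}$ and $S_{n,j}$ estimate its location and dispersion, and let $\widehat F^+_{n,j}$ be the empirical distribution function of the $|Z_{ij}|$. Given a reference distribution function $F^+$ and a threshold $\eta>0$, put
\[
d_{n,j}=\sup_{t\ge\eta}\{F^+(t)-\widehat F^+_{n,j}(t)\}^+,
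\qquad
t_{n,j}=\min\{t\ge0:\widehat F^+_{n,j}(t)\ge 1-d_{n,j}\}.
\]
The retained cells are marked by $U_{ij}=I(|Z_{ij}|<t_{n,j})$. We write $\bU_i=(U_{i1},\dots,U_{ip})'$ and $p_i=\sum_jU_{ij}$, and denote the fraction of complete rows by
\[
q_n=\#\{i\le n:p_i=p\}/n .
\]
The next result is Proposition 2.1 of \citet{alyz}, applied to every column. It serves only to check Assumption \ref{a:q} below.

\begin{proposition}\label{prop}
Suppose that $H_0$ has continuous marginals and that, for each $j$, $T_{n,j}\to m_j$ and $S_{n,j}\to\tau_j>0$ a.s. Let $G_j$ be the distribution function of $|X_{1j}-m_j|/\tau_j$. If $F^+\le G_j$ on $[\eta,\infty)$ for each $j$, then $q_n\to1$ a.s.
\end{proposition}

\noindent{\bf Proof:} Given in Section \ref{sec:proofprop}.

\subsection{Step II: Generalized S-estimation}

For a $k\times k$ positive definite matrix $\mathbf C$ with determinant $|\mathbf C|$, write
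\[
\mathbf C^*=\mathbf C/|\mathbf C|^{1/k},
\qquad
d(\bx,\mathbf m,\mathbf C)=(\bx-\mathbf m)'\mathbf C^{-1}(\bx-\mathbf m).
\]
A superscript $(\bU_i)$ restricts a vector or matrix to the coordinates retained in row $i$. Fix a loss function $\rho$, a number $b\in(0,1)$, and positive constants $c_1,\dots,c_p$ with
\begin{equation}\label{eq:c}
E\rho(\chi^2_k/c_k)=b .
\end{equation}
For $\bmu\in\mathbb R^p$ and positive definite $\bS$ and $\bO$, the generalized M-scale $s_{GS}(\bmu,\bS,\bO)$ is the root $s>0$ of
\begin{equation}\label{eq:scale}
\sum_{i=1}^n c_{p_i}\left\{\rho\left(
\frac{d\big(\bX_i^{(\bU_i)},\bmu^{(\bU_i)},(\bS^{(\bU_i)})^*\big)}
{s\,c_{p_i}\,|\bO^{(\bU_i)}|^{1/p_i}}\right)-b\right\}=0,
\end{equation}
where an empty row contributes zero. Given a positive definite initial estimator $\hO$, a GSE is any solution of
\begin{equation}\label{eq:gse}
(\hmu,\hS)\in\arg\min_{\bmu,\bS}s_{GS}(\bmu,\bS,\hO)
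\quad\text{subject to}\quad s_{GS}(\bmu,\bS,\bS)=1 .
\end{equation}
Rescaling $\bS$ does not affect $s_{GS}(\bmu,\bS,\bO)$, while multiplying $\bO$ by $\lambda>0$ divides it by $\lambda$. Any $\bS$ can therefore be rescaled to meet the constraint without changing the objective. In particular, a GSE also minimizes the objective without the constraint.

\section{Consistency of GSE after filtering}\label{sec:cons}

Cells are deleted on account of their values, so consistency results for data missing completely at random do not apply. We work under the four assumptions of \citet{alyz}.

\begin{assumption}\label{a:rho}
The loss $\rho$ is even, continuous, non-decreasing on $[0,\infty)$ and strictly increasing at $0$, with $\rho(0)=0$ and $\lim_{t\to\infty}\rho(t)=1$.
\end{assumption}

\begin{assumption}\label{a:ell}
$H_0$ has a density proportional to $f_0(d(\bx,\bmu_0,\bS_0))$, with $f_0$ non-increasing and strictly decreasing at $0$.
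\end{assumption}

\begin{assumption}\label{a:uniq}
Let $\sigma(\bmu,\bS)$ be the root $\sigma>0$ of
\begin{equation}\label{eq:pop}
E\rho\left(\frac{d(\bX,\bmu,\bS)}{c_p\,\sigma}\right)=b .
\end{equation}
Among all $\bmu$ and all positive definite $\bS$ with $|\bS|=1$, this function has a unique minimizer $(\bmu_0,\bS_{00})$. Its minimum is denoted by $\sigma_0$.
\end{assumption}

\begin{assumption}\label{a:q}
$q_n\to1$ a.s.
\end{assumption}

\begin{remark}
As in the original statement, the definitions speak of ``the'' root of an equation. If \eqref{eq:scale} or \eqref{eq:pop} has several roots, take the smallest. Section \ref{sec:def} shows that the proof covers this case as well, and that a GSE exists a.s.\ for all large $n$.
\end{remark}

\begin{theorem}[{\citealp[Theorem 3.1]{alyz}}]\label{thm}
Under Assumptions \ref{a:rho}--\ref{a:q}, and for any positive definite initial estimators $\hO$, every sequence of solutions of \eqref{eq:gse} satisfies
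\begin{enumerate}[(i)]
\item $\hmu\to\bmu_0$ a.s.;
\item $\hS\to\sigma_0\bS_{00}$ a.s.
\end{enumerate}
Moreover,
\begin{enumerate}[(i),start=3]
\item $\bS_{00}=\bS_0^*$, and if $H_0=N_p(\bmu_0,\bS_0)$ then $\sigma_0\bS_{00}=\bS_0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Given in Section \ref{sec:proofthm}.

\section{Conclusions}\label{sec:concl}

Consistency of the two-step estimator comes down to two facts. The scale equation keeps the fitted polynomial bounded, and minimizing the scale keeps its quadratic part nonsingular.

The proof uses less than the theorem assumes. The filter enters only through $q_n\to1$, so any deletion rule with this property is allowed. Independence enters only through the a.s.\ weak convergence of the empirical distribution, so the theorem also holds for stationary ergodic data. Strict increase of $\rho$ at $0$ is never used. Hence the generalized Rocke S-estimator of \citet{lyz}, whose loss may vanish near $0$, is also covered whenever Assumptions \ref{a:ell}--\ref{a:q} hold for it. Like the original proof, ours concerns the uncontaminated model and gives no rate of convergence.

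\section{Appendix: Proofs}\label{sec:app}

Let $H_n$ be the empirical distribution of the unfiltered rows $\bX_1,\dots,\bX_n$. By the strong law, with probability one its distribution function converges to that of $H_0$ at all points of $\mathbb Q^p$, and so $H_n\to H_0$ weakly. In each proof we fix a realization on which this holds, together with the assumed a.s.\ limits. The data and the estimates are then nonrandom.

Let $\bY_n$ be an auxiliary random vector with distribution $H_n$. We use Slutsky's theorem in the following form \citep[Theorem 2.7]{vdv}: if nonrandom vectors $\mathbf a_n$ converge to $\mathbf a$, then $(\mathbf a_n,\bY_n)\to(\mathbf a,\bX)$ in distribution. The same holds along any subsequence.

\subsection{Proof of Proposition \ref{prop}}\label{sec:proofprop}

The variable $|Y_{nj}-T_{n,j}|/S_{n,j}$ has distribution function $\widehat F^+_{n,j}$, which therefore converges weakly to $G_j$. The convergence is uniform because $G_j$ is continuous, so $d_{n,j}\le\sup_t|G_j(t)-\widehat F^+_{n,j}(t)|\to0$. At most $nd_{n,j}$ cells of column $j$ have $|Z_{ij}|>t_{n,j}$. At most two have $|Z_{ij}|=t_{n,j}$, since the entries of a column are a.s.\ distinct. Thus $1-q_n\le\sum_j(d_{n,j}+2/n)\to0$. \qed

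\subsection{Proof of Theorem \ref{thm}}\label{sec:proofthm}

Identify a polynomial $Q$ of degree at most two on $\mathbb R^p$ with its vector of coefficients, and let $\|Q\|$ be the Euclidean norm of that vector. Put
\[
L_n(Q)=\frac1n\sum_{i=1}^n\rho\big(Q(\bX_i)/c_p\big),
\qquad
L(Q)=E\rho\big(Q(\bX)/c_p\big).
\]

\begin{lemma}\label{lem}
Let $Q_n$ be nonnegative polynomials of degree at most two with $L_n(Q_n)\to b$. Then $(Q_n)$ is bounded, and each of its limit points $Q$ satisfies $L(Q)=b$.
\end{lemma}

\begin{proof}
The map $(P,\bx)\mapsto\rho(P(\bx)/c_p)$ is bounded and continuous. By Slutsky's theorem, along any subsequence,
\begin{equation}\label{eq:slutsky}
P_n\to P\quad\text{implies}\quad L_n(P_n)=E\rho\big(P_n(\bY_n)/c_p\big)\to L(P).
\end{equation}
This gives the second claim. If $(Q_n)$ is unbounded, choose a subsequence along which $\|Q_n\|\to\infty$ and $P_n=Q_n/\|Q_n\|\to P$. For each $K>0$ we eventually have $Q_n\ge KP_n\ge0$, so $b\ge L(KP)$ by \eqref{eq:slutsky}. But $P$ is a nonzero nonnegative polynomial and $\bX$ has a density, so $P(\bX)>0$ a.s. Hence $L(KP)\to1$ as $K\to\infty$, contradicting $b<1$.
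\end{proof}

\noindent\emph{Proof of Theorem \ref{thm}.}
Let $s$ solve \eqref{eq:scale} for some $(\bmu,\bS,\bO)$, and put
\[
Q=\frac{d(\cdot,\bmu,\bS^*)}{s\,|\bO|^{1/p}} .
\]
A complete row contributes $c_p\{\rho(Q(\bX_i)/c_p)-b\}$ to \eqref{eq:scale}. Substituting this expression for the term of an incomplete row changes that term by at most $2\bar c$, where $\bar c=\max_kc_k$. Therefore
\begin{equation}\label{eq:approx}
|L_n(Q)-b|\le 2(\bar c/c_p)(1-q_n),
\end{equation}
and the right side tends to zero by Assumption \ref{a:q}.

Write $\bmu_n=\hmu$, $\bS_n=(\hS)^*$, $D_n=d(\cdot,\bmu_n,\bS_n)$ and $D=d(\cdot,\bmu_0,\bS_{00})$, and define
\[
u_n=|\hO|^{1/p}s_{GS}(\bmu_0,\bS_{00},\hO),\quad
v_n=|\hO|^{1/p}s_{GS}(\hmu,\hS,\hO),\quad
w_n=|\hS|^{1/p}.
\]
By \eqref{eq:gse}, $v_n\le u_n$ and $s_{GS}(\hmu,\hS,\hS)=1$. By \eqref{eq:approx}, Lemma \ref{lem} applies to each of the sequences
\[
D/u_n,\qquad D_n/v_n,\qquad D_n/w_n .
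\]
We take them in turn.

\medskip\noindent{\bf (a)} \emph{The scale at the target.}
By the lemma, $(1/u_n)$ is bounded and each of its limit points $\lambda$ satisfies $L(\lambda D)=b$. Since $L(0)=0$, we have $\lambda>0$, and then $1/\lambda=\sigma_0$ by \eqref{eq:pop}. Thus $u_n\to\sigma_0$.

\medskip\noindent{\bf (b)} \emph{Location and shape.}
With $\bA_n=(v_n\bS_n)^{-1}$,
\[
D_n(\bx)/v_n=\bx'\bA_n\bx-2\bx'\bA_n\bmu_n+\bmu_n'\bA_n\bmu_n .
\]
By the lemma, every subsequence has a further subsequence along which $\bA_n$ and $\bA_n\bmu_n$ converge. The limit of $\bA_n$ is positive definite, because it is positive semidefinite and
\[
|\bA_n|=v_n^{-p}\ge u_n^{-p}\to\sigma_0^{-p}>0 .
\]
Along this subsequence, then,
\[
v_n=|\bA_n|^{-1/p}\to v,\qquad
\bS_n=(v_n\bA_n)^{-1}\to\bS,\qquad
\bmu_n=\bA_n^{-1}(\bA_n\bmu_n)\to\bmu,
\]
where $0<v\le\sigma_0$ and $\bS$ is positive definite with $|\bS|=1$. The lemma also gives $L(d(\cdot,\bmu,\bS)/v)=b$. Hence $\sigma(\bmu,\bS)\le v\le\sigma_0$, and Assumption \ref{a:uniq} forces $(\bmu,\bS,v)=(\bmu_0,\bS_{00},\sigma_0)$. The first subsequence was arbitrary, so the whole sequence $(\bmu_n,\bS_n,v_n)$ has this limit. This proves (i).

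\medskip\noindent{\bf (c)} \emph{Size.}
By (b), $D_n\to D\ne0$. The lemma then shows that $(1/w_n)$ is bounded and that each of its limit points $\lambda$ satisfies $L(\lambda D)=b$. As in (a), $w_n\to\sigma_0$. Hence $\hS=w_n\bS_n\to\sigma_0\bS_{00}$, which is (ii).

\medskip
Part (iii) follows from the usual symmetry argument. The vector $\bZ=\bS_0^{-1/2}(\bX-\bmu_0)$ is spherically distributed. Write $\bS_{00}=\bS_0^{1/2}\bM\bS_0^{1/2}$ and, for orthogonal $\bR$, put $\bS_{\bR}=\bS_0^{1/2}\bR'\bM\bR\,\bS_0^{1/2}$. Then $|\bS_{\bR}|=1$, and the distribution of
\[
d(\bX,\bmu_0,\bS_{\bR})=(\bR\bZ)'\bM^{-1}(\bR\bZ)
\]
does not depend on $\bR$. By Assumption \ref{a:uniq}, $\bR'\bM\bR=\bM$ for every $\bR$. So $\bM$ is a multiple of the identity, and $\bS_{00}=\bS_0^*$. In the normal case $D(\bX)/|\bS_0|^{1/p}=\bZ'\bZ\sim\chi^2_p$, and \eqref{eq:c} gives $\sigma_0=|\bS_0|^{1/p}$. Thus $\sigma_0\bS_{00}=\bS_0$. \qed

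\subsection{Multiple roots and existence}\label{sec:def}

The original statement takes for granted that the scales and the estimator are well defined. For completeness we check these points.

\medskip\noindent\emph{Multiple roots.}
Inequality \eqref{eq:approx} holds for every root of \eqref{eq:scale}. If $\sigma(\bmu,\bS)$ denotes the smallest root of \eqref{eq:pop}, the proof needs that root to be unique only at $(\bmu_0,\bS_{00})$, and there uniqueness is automatic. Indeed, suppose that $\sigma_0/\gamma^2$ is another root, with $0<\gamma<1$, and put $g(\by)=\rho(\by'\bS_{00}^{-1}\by/(c_p\sigma_0))$. The continuous nonnegative function $g(\by)-g(\gamma\by)$ has mean zero at $\by=\bX-\bmu_0$, so it vanishes on the support of $\bX-\bmu_0$. As $f_0$ is non-increasing, $\by\mapsto\gamma\by$ maps this support into itself. On the support we thus have $g(\by)=\lim_kg(\gamma^k\by)=0$, contradicting $b>0$.

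\medskip\noindent\emph{Existence of the scales.}
The left side of \eqref{eq:pop} moves continuously from $1$ to $0$ as $\sigma$ runs over $(0,\infty)$, so a smallest root exists. The left side of \eqref{eq:scale} is continuous in $s$, and negative for large $s$ when $q_n>0$. The rows are a.s.\ distinct, so at most one of them equals $\bmu$, and the limit as $s\to0$ is at least
\[
c_p(1-b)(nq_n-1)-\bar c\,(n-nq_n+1).
\]
This is positive for large $n$, and then a smallest root exists for all $(\bmu,\bS,\bO)$.

\medskip\noindent\emph{Existence of a GSE.}
Let $\Theta$ be the set of triples $(\bmu,\bS,v)$ with $\bS$ positive definite, $|\bS|=1$ and $v>0$. Let $\Theta_n$ consist of those for which $v\le u_n$ and $s=v/|\hO|^{1/p}$ solves \eqref{eq:scale} with $\bO=\hO$. This set is closed in $\Theta$ and contains $(\bmu_0,\bS_{00},u_n)$. Step (b) applies to any sequence of triples chosen from the sets $\Theta_n$, and shows that it converges to $(\bmu_0,\bS_{00},\sigma_0)$. For large $n$, therefore, $\Theta_n$ lies in a compact neighborhood of that point in $\Theta$, and so is compact. An element of $\Theta_n$ with least $v$ minimizes $s_{GS}(\cdot,\cdot,\hO)$, and rescaling its matrix gives a solution of \eqref{eq:gse}.

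\end{document}
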